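# PILOT-AND-COMMIT: MINIMAX REGRET IN DELEGATION WHEN AUDITS TRAIN THE MACHINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An organization that pays experts to audit an AI system can also use their work to improve it. It must then decide whether training a weak machine will repay its cost. When capabilities are fixed, online delegation with paid audits has minimax regret $\widetilde\Theta(T^{2/3})$. We determine how far this guarantee extends when each audit moves the machine one step along an unknown, nondecreasing learning curve that is a mixture of exponentials. We assume linear utilities, i.i.d. contexts and Gaussian noise, and hold the problem parameters fixed as $T$ grows. With at most $r$ exponentials, the minimax regret is $\widetilde\Theta(T^{1-1/(4r+3)})$, so a single exponential already raises it to $T^{6/7}$. With arbitrary mixtures, audit price $c_R$ and total mixing weight at most $\Gamma\in(0,1]$, the minimax regret is

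$$\left(\frac{\pi c_R\Gamma}{\Gamma+e\,c_R}+o(1)\right)\frac{T\ln\ln T}{\ln T}.$$

The leading constant does not depend on the dimension, the number of humans or the noise level. The lower bounds use one context and a human of known utility. The upper bounds are attained by auditing throughout a pilot, extrapolating the curve and committing to a training length. If $\Gamma$ shrinks polynomially in $T$, the fixed-capability rate survives exactly when it shrinks at least as fast as $T^{-1/3}$.

## 1 INTRODUCTION

Organizations often run a new AI system alongside their staff before letting it act. A human completes each task while an expert reviews what the machine would have done. Anonymous (2027) formalize this practice as a contextual bandit in which human assessments are routine and machine assessments must be bought. Their algorithm, DELEGATE-UCB, has regret $\widetilde O(T^{2/3})$ including audit costs, and they show that this exponent is optimal.

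In their model an audit only measures the machine. Their Appendix E.1 identifies feedback that changes future capabilities as outside the analysis. Such feedback is natural, since a reviewed output can serve as a training example. An audit on a human-routed task is then an investment: it improves the machine without exposing the organization to its current errors.

The investment pays only if the machine overtakes the humans early enough. If it does not, the audits are a sunk cost. The learner must therefore predict the quality of a machine that has not yet been trained, from noisy measurements of its earlier versions. We show that this extrapolation problem determines the regret.

**Contributions.** We study i.i.d. contexts, Gaussian noise and nondecreasing learning curves that are mixtures of exponentials in the number of audits. The rates below are for fixed problem parameters.

*Finitely many time scales.* With at most $r$ exponentials, the minimax regret is $\widetilde\Theta(T^{1-1/(4r+3)})$. The fixed-capability rate is the first term of the sequence $T^{2/3},T^{6/7},T^{10/11},\dots$

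*Arbitrary time scales.* Without a bound on $r$, no policy has worst-case regret $O(T^{1-\varepsilon})$ for any $\varepsilon>0$. Sublinear regret remains possible. We determine its order, $T\ln\ln T/\ln T$, and its leading constant.

*Limits of the guarantees.* We locate the amount of improvement at which the $T^{2/3}$ rate fails. We also show that regret is linear if the curve is only assumed concave, or if the policy audits only machine-routed tasks.

### 1.1 RELATED WORK

**Paid feedback.** Tucker et al. (2023) obtain $T^{2/3}$ regret with costly reward observations. Anonymous (2027) treat delegation with audits on either route, and Lee & Kosorok (2026) let a surrogate outcome guide a limited audit budget. In these models, buying an observation leaves future rewards unchanged. The same holds in finite-action linear partial monitoring, where the minimax rates are $0$, $\sqrt T$, $T^{2/3}$ and $T$, up to logarithms (Kirschner et al., 2023).

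**Improving arms.** Heidari et al. (2016) and Metelli et al. (2022) study arms whose rewards increase concavely with use. Metelli et al. prove linear worst-case regret, together with upper bounds that depend on how quickly the increments decay. Our Proposition 2 is an analogue of their impossibility result. Cella et al. (2021) identify a best model under a parametric learning curve. In these works an arm improves by being played, whereas here training is bought separately from routing.

**Learning curves and extrapolation.** Mixtures of exponentials model training curves in Swersky et al. (2014) and arise in Hutter's (2021) model of learning. Brown & Grabovsky (2024) show that extrapolating a completely monotone function from $[0,1]$ to $x>1$ turns an error $\delta$ into one of order $\delta^{(2/\pi)\arcsin(1/x)}$. This exponent is the source of our factor $\pi$. Here $x$ grows with $T$, and an extra power of $\ln T$ in the error would change the leading constant. We therefore prove the uniform estimates that we need, in Lemmas 3 and 5.

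The harmonic-measure method behind Lemma 5(a) is classical (see Trefethen, 2020), and Lemma 5(b) is an inequality of Turán type (see Nazarov, 1993). Theorem 1 uses moment matching, as in lower bounds for finite mixtures (Wu & Yang, 2020). A logarithmic limit on extrapolation also appears in predicting unseen species (Orlitsky et al., 2016).

## 2 PROBLEM FORMULATION

We use the protocol of Anonymous (2027). In round $t\le T$, the learner observes $x_t$ and chooses a handler $j_t\in\{0,\dots,H\}$ and an audit decision $q_t\in\{0,1\}$. Handler $0$ is the machine. An audit costs $c_R>0$ on either route. Let $K_t=\sum_{s<t}q_s$, and let $K=K_{T+1}$ be the total number of audits.

The mean utilities of human $j\ge1$, and of the machine after $n$ audits, are

$$\mu_j(x)=x^\top\theta_j-c_j,\qquad \mu_0(x,n)=b_0(x)+x^\top w_n-c_0 .$$

The score $b_0(x)\in[-1,1]$ and the costs $c_j\in[0,1]$ are known. The vectors $\theta_j$ and the curve $(w_n)_{n\ge0}$ are unknown. Assigning human $j$ reveals $x_t^\top\theta_j$ plus noise. An audit reveals the residual $x_t^\top w_{K_t}$ plus noise. An unaudited machine assignment reveals nothing.

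**Assumption 1 (Regularity).** The contexts are i.i.d. from an unknown distribution $P$ on the unit ball of $\mathbb R^d$, and $\|\theta_j\|\le1$. The noises are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

**Assumption 2 (Audits do not hurt).** For $P$-almost every $x$, the sequence $x^\top w_n$ is nondecreasing.

**Assumption 3 (Learning curve).** We have $\|w_0\|\le1$ and

$$w_n=w_0+\int_{(0,\infty)}(1-e^{-\lambda n})\,\nu(d\lambda),\tag{1}$$

where $\nu$ is an $\mathbb R^d$-valued measure of total variation at most $\Gamma\le1$.

We call $\Gamma$ the *headroom*. Let $\mathcal W_\infty(\Gamma)$ be the class of curves in Assumption 3. Let $\mathcal W_r(\Gamma)$ be the subclass in which $\nu$ is supported on at most $r$ points. The case $r=0$ is a fixed machine. Gamma-distributed rates give all power laws $\Gamma(1-(1+n/a)^{-b})$ with $a,b>0$.

*Remark 1.* Anonymous (2027) allow adaptive contexts. We use i.i.d. contexts because the value of training depends on future tasks. We also let every audit advance the curve by one step, whichever task is reviewed.

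**Benchmark and regret.** Net utility is the sum of the chosen handlers' mean utilities minus $c_RK$. The oracle is the best policy that knows the instance, but not the future contexts. Unlike the fixed-capability oracle, it may buy audits. A policy's regret $\mathrm{Reg}(T)$ is its shortfall in expected net utility. For $r=0$ this is the regret of Anonymous (2027).

Let $\mathrm{Reg}^\star_r(T,\Gamma)$ be the minimax regret under Assumptions 1–3 with $w\in\mathcal W_r(\Gamma)$. Policies may know $T$, $r$ and $\Gamma$.

Let $R_{\rm route}$ be the cumulative utility gap between the best handler at $(x_t,K_t)$ and the chosen one. Define

$$v(n)=\mathbb E_{x\sim P}\max\{\mu_0(x,n),\mu_1(x),\dots,\mu_H(x)\},\qquad U(n)=\sum_{t=1}^Tv(\min\{t-1,n\})-c_Rn .$$

Thus $U(n)$ is the value of auditing the first $n$ tasks and routing optimally. For $\Gamma>0$, put

$$N=\frac{\Gamma T}{\Gamma+e\,c_R},\qquad \bar N=\lceil N\rceil,\qquad\text{so that}\qquad \frac{\Gamma}{eN}=\frac{c_R}{T-N}.\tag{2}$$

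**Lemma 1 (Oracle structure).** *(a) Under Assumptions 1–2, the oracle's value is $U^\star=\max_{0\le n\le T}U(n)$. Every policy satisfies*

$$\mathrm{Reg}(T)\ge\mathbb E[U^\star-U(K)]+\mathbb E[R_{\rm route}],$$

*with equality if its audits occupy the first $K$ rounds.*

*(b) Under Assumptions 1–3, for $0\le n<T$,*

$$U(n+1)-U(n)=(T-n-1)\big(v(n+1)-v(n)\big)-c_R .$$

*This increment is at least $-c_R$, and it is negative when $n\ge N$.*

The oracle therefore never buys more than $\bar N$ audits.

**Asymptotic regime.** Fix $d,H\ge1$, $\sigma$, $c_R$ and $\alpha\in(0,1)$. Unless stated otherwise, we assume

$$\Lambda:=\Gamma^3T\ge T^\alpha,\qquad\text{and write}\qquad L=\ln\Lambda,\quad \ell=\ln L.\tag{3}$$

This covers every fixed $\Gamma\in(0,1]$. All bounds are for sufficiently large $T$, uniformly in $\Gamma$. Constants, denoted $C$, may depend on the fixed parameters and on a finite $r$. We often use

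$$N\asymp\Gamma T=T^{2/3}\Lambda^{1/3},\qquad T-\bar N\asymp T,\qquad \Gamma^2N\asymp\Lambda,\qquad L\asymp\ln T .$$

## 3 TRAINING REQUIRES A LONG PILOT

Both lower bounds use a constant context, humans of known utility and nonnegative mixing weights.

**Theorem 1 (Lower bound for $r$ time scales).** *Under (3), for every fixed integer $r\ge1$,*

$$\mathrm{Reg}^\star_r(T,\Gamma)\ge C^{-1}N\Lambda^{-1/(4r+3)} .$$

We construct two curves that the first $m$ audits cannot distinguish. We then choose the human's utility so that training is profitable under one curve and unprofitable under the other. A policy that stops before $m$ audits forgoes the profit on the first. A policy that continues loses at least $c_Rm$ on the second, whatever it does afterwards.

With $r$ exponentials each, two curves can differ by about $\Gamma\varepsilon(n/N)^{2r}$ after $n$ audits. The stake is of order $\varepsilon N$, so we take $\varepsilon\asymp m/N$. The curves remain indistinguishable while $\Gamma(m/N)^{2r+1}\lesssim m^{-1/2}$, which gives the stated rate.

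**Theorem 2 (Lower bound for arbitrary time scales).** *Under (3),*

$$\mathrm{Reg}^\star_\infty(T,\Gamma)\ge\pi c_RN\,\frac{\ell-5\ln\ell-C}{L}.$$

Here both curves are close to $\Gamma(1-e^{-n/N})$, for which a profitable training plan lasts about $N$ audits. Their difference is built from a Chebyshev function of imaginary degree. It is undetectable during the first $m$ audits and grows to roughly $\Gamma\exp(-mL/(\pi N))$ by audit $N$. Until $m$ is about $\pi N\ell/L$, the resulting stake is much larger than the cost of $m$ audits. Appendix A.2 proves both theorems.

## 4 PILOT-AND-COMMIT: EXTRAPOLATION AND TRAINING

The algorithm fits curves to cumulative sums of observations. Given data $(x_i,y_i)_{i\le m}$, set

$$\gamma_m=\frac{\ln^2T}{\sqrt m},\qquad \widehat\Sigma=\frac1m\sum_{i\le m}x_ix_i^\top,\qquad M=\widehat\Sigma+\gamma_m^2I,$$

and write $\|u\|_A=(u^\top Au)^{1/2}$. The procedure $\mathrm{FIT}_r$ returns a curve $\widehat w\in\mathcal W_r(\Gamma)$ satisfying

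$$\Big\|\sum_{i\le n}\big(x_iy_i-\widehat\Sigma\,\widehat w_{i-1}\big)\Big\|_{M^{-1}}<m\gamma_m\qquad\text{for all }n\le m.\tag{4}$$

It returns the zero curve if none exists. To make the choice measurable, take the first solution in a fixed countable subfamily that is dense for uniform convergence on $\{0,\dots,T\}$.

**Algorithm 1** PILOT-AND-COMMIT

**Require:** $r$, $\Gamma$ and pilot lengths $m_0\le m\le\bar N$.

1. In rounds $1,\dots,m_0$, audit every task and assign the humans in rotation. Apply $\mathrm{FIT}_0$ to each human's assessments to obtain $\widehat\theta_j$. Apply $\mathrm{FIT}_r$ to the audits to obtain $\widetilde w$.
2. In rounds $m_0+1,\dots,m$, audit every task and route greedily using $\widehat\theta_j$ and $\widetilde w_{t-1}$. Apply $\mathrm{FIT}_r$ to all $m$ audits to obtain $\widehat w$.
3. Compute $\widehat v(n)$ from $\widehat\theta_j$, $\widehat w_n$ and the empirical distribution of $x_1,\dots,x_m$. Choose
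$$\widehat n\in\arg\max_{m\le n\le\bar N}\Big\{\sum_{t>m}\widehat v(\min\{t-1,n\})-c_Rn\Big\}.$$
4. In rounds $t>m$, audit if $t\le\widehat n$, and route greedily using $\widehat\theta_j$ and $\widehat w_{K_t}$.

The first fit keeps the pilot's routing loss small relative to its audit cost. The second decides how long to train.

### 4.1 THEORETICAL ANALYSES

**Theorem 3 (Regret of PILOT-AND-COMMIT).** *Suppose that Assumptions 1–3 and (3) hold, with $w\in\mathcal W_r(\Gamma)$.*

*(a) For fixed $r<\infty$, take $m_0=m=\lceil N\Lambda^{-1/(4r+3)}\rceil$. Then*

$$\mathrm{Reg}(T)\le CN\Lambda^{-1/(4r+3)}\ln^2T .$$

*(b) For $r=\infty$, take $m_0=\lceil N/L\rceil$ and $m=\lceil\pi N(\ell+\ln\ell)/L\rceil$. Then*

$$\mathrm{Reg}(T)\le\pi c_RN\,\frac{\ell+\ln\ell+C}{L}.$$

The difference of two curves of the form (1) extends to a bounded holomorphic function on the right half-plane. Agreement during the pilot therefore limits their later disagreement. In part (b), this limits the cost of all estimation errors to $O(N/L)$, and the leading term is the pilot's audit bill.

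Combining Theorems 1–3 with $L=\ln T+O(1)$ for fixed $\Gamma$ gives the minimax rates.

**Corollary 1 (Minimax regret).** *Fix $d,H,\sigma,c_R$ and $\Gamma\in(0,1]$. For every fixed integer $r\ge1$,*

$$\mathrm{Reg}^\star_r(T,\Gamma)=\widetilde\Theta\big(T^{1-1/(4r+3)}\big).$$

*Moreover,*

$$\mathrm{Reg}^\star_\infty(T,\Gamma)=\frac{\pi c_R\Gamma}{\Gamma+e\,c_R}\cdot\frac{T}{\ln T}\,\big(\ln\ln T+O(\ln\ln\ln T)\big).$$

### 4.2 SMALL HEADROOM, CONCAVITY AND AUDIT PLACEMENT

An organization can also estimate the machine and ignore the opportunity to train it.

**Proposition 1 (Small headroom).** *For every $r\le\infty$ and $\Gamma\in[0,1]$, without condition (3),*

$$C^{-1}T^{2/3}\le\mathrm{Reg}^\star_r(T,\Gamma)\le C\big(T^{2/3}\ln^2T+\Gamma T\big).$$

For $\Gamma=T^{-a}$, the rate is thus $\widetilde\Theta(T^{2/3})$ when $a\ge1/3$. When $0\le a<1/3$, Theorem 1 gives a polynomially larger rate for every $r\ge1$.

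Diminishing returns alone do not permit enough extrapolation.

**Proposition 2 (Concave curves).** *Fix $\Gamma\in(0,1]$. With a constant context and known human utility, the minimax regret over all nondecreasing concave scalar curves with values in $[0,\Gamma]$ is $\Omega(T)$.*

With fixed capabilities, the upper bounds of Anonymous (2027) also hold for a rule that audits only machine-routed tasks. Once audits train the machine, human-route audits are necessary to compete with the oracle.

**Proposition 3 (Machine-only audits).** *Fix $\Gamma\in(0,1]$. For each large $T$ there is an instance with $r=1$ on which every policy that audits only machine-routed tasks has regret $\Omega(T)$, even if it knows the instance.*

## 5 CONCLUSION

When audits train the machine, regret is governed by the cost of finding out whether training is worthwhile. For mixtures of exponentials with fixed headroom, this cost rises from $T^{2/3}$ through a sequence of polynomial rates to $T\ln\ln T/\ln T$. These are worst-case asymptotics: the hard instances depend on $T$, and the relative error in our leading constant vanishes slowly. We have not treated adaptation to an unknown $r$, the computational cost of fitting, or audits whose training value depends on the task.

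## REFERENCES

Anonymous. DELEGATE-UCB: Regret-audit tradeoffs in online human-AI delegation. Under review at ICLR, 2027.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. *SIAM Journal on Mathematical Analysis*, 2024.

L. Cella, M. Pontil, and C. Gentile. Best model identification: A rested bandit formulation. In *ICML*, 2021.

H. Heidari, M. Kearns, and A. Roth. Tight policy regret bounds for improving and decaying bandits. In *IJCAI*, 2016.

M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.

J. Kirschner, T. Lattimore, and A. Krause. Linear partial monitoring for sequential decision making: Algorithms, regret bounds and applications. *JMLR*, 24, 2023.

K. Lee and M. R. Kosorok. The surrogate is not the reward: Post-surrogate primary-outcome acquisition in contextual bandits. arXiv:2610.06610, 2026.

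A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli. Stochastic rising bandits. In *ICML*, 2022.

F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 1993.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

W. Rudin. *Real and Complex Analysis*. McGraw-Hill, third edition, 1987.

K. Swersky, J. Snoek, and R. P. Adams. Freeze-thaw Bayesian optimization. arXiv:1406.3896, 2014.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 2020.

A. D. Tucker, C. Biddulph, C. Wang, and T. Joachims. Bandits with costly reward observations. In *UAI*, 2023.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

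## A PROOFS OF THE REGRET BOUNDS

Appendix A.1 collects shared tools, A.2 proves the lower bounds, A.3 proves the upper bounds, and A.4 proves the three propositions.

### A.1 STANDARD TOOLS AND ORACLE STRUCTURE

Let $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. We use three standard results.

- **Paley–Wiener** (Rudin, 1987, Theorem 19.2). If $F$ is holomorphic on $\mathbb H$ and $\sup_{a>0}\frac1{2\pi}\int|F(a+iy)|^2dy\le B^2$, then $F(z)=\int_0^\infty e^{-\lambda z}g(\lambda)\,d\lambda$ for some $g$ with $\|g\|_2\le B$.
- **Extended maximum principle** (Ransford, 1995, Section 3.6). Let a subharmonic function on a subdomain of $\mathbb H$ be bounded above. If its upper limit is nonpositive at all but finitely many boundary points, then it is nonpositive.
- **Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). If independent $X_i$ satisfy $\sum_i\mathbb E|X_i|^p\le\frac{p!}2Vb^{p-2}$ for all integers $p\ge2$, then $|\sum_i(X_i-\mathbb EX_i)|\le\sqrt{2Vu}+bu$ with probability at least $1-2e^{-u}$.

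#### A.1.1 Proof of Lemma 1

The count $K_t$ is determined before $x_t$ is drawn. Hence any policy has expected net utility

$$\mathbb E\Big[\sum_tv(K_t)-c_RK\Big]-\mathbb E[R_{\rm route}].$$

The function $v$ is nondecreasing. Also $K_t\le\min\{t-1,K\}$, with equality if the audits come first. Auditing an optimal number of initial tasks and routing optimally attains $U^\star$. This proves (a).

The identity in (b) follows from the definition of $U$, and monotonicity of $v$ gives the lower bound $-c_R$. By (1), for $n\ge1$,

$$v(n+1)-v(n)\le\|w_{n+1}-w_n\|\le\Gamma\sup_{\lambda>0}\lambda e^{-\lambda n}=\frac{\Gamma}{en}.$$

For $n\ge N$, the increment is therefore less than $(T-N)\Gamma/(eN)-c_R=0$. □

### A.2 LOWER BOUNDS

#### A.2.1 Reduction to two curves

Fix a unit vector $u$. For a scalar curve $f$ and $h\in[0,1]$, let $\mathcal I(f,h)$ be the instance with $x_t=u$, $w_n=f(n)u$, all $\theta_j=hu$, and zero score and assignment costs.

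**Lemma 2 (Break-even reduction).** *Let $f_-,f_+$ be nondecreasing with values in $[0,\Gamma]$, and let $f_-u\in\mathcal W_\infty(\Gamma)$. Let $\beta\in(0,1)$, and let $m,n_1$ be integers with $m\ge(\sigma T/c_R)^{2/3}$ and $2m\le n_1\le N$. Suppose that*

*(i) $f_-(n+1)-f_-(n)>\Gamma/(eN)$ for $n<n_1$;*

*(ii) $f_-(n_1)-f_-(2m)\ge n_1\Gamma/(eN)$;*

*(iii) $f_+(n)\ge f_-(n)$ for $n\ge2m$, and $(T-\bar N)(f_+(n)-f_-(n))\ge3c_Rm/\beta$ for $n_1\le n\le\bar N$;*

*(iv) $|f_+(n)-f_-(n)|\le\beta\sigma/\sqrt m$ for $n\le m$.*

*Then there is $h\in[0,\Gamma]$ such that every policy has regret at least $(1-\beta)c_Rm$ on $\mathcal I(f_-,h)$ or on $\mathcal I(f_+,h)$.*

*Proof.* On the two instances, $U(n)-Th$ equals

$$G_\pm(n)=\sum_{t=1}^T\big[f_\pm(\min\{t-1,n\})-h\big]_+-c_Rn .$$

*Choice of $h$.* The quantity $\max_{2m\le n\le T}G_-(n)$ is continuous in $h$. At $h=\Gamma$ it equals $-2c_Rm$. At $h=f_-(2m)$ it is nonnegative, because (ii) and (2) give

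$$G_-(n_1)\ge(T-N)\big(f_-(n_1)-f_-(2m)\big)-c_Rn_1\ge0 .$$

Choose $h\in[f_-(2m),\Gamma]$ at which it equals $-c_Rm$. Since $G_-(n)=-c_Rn$ for $n\le2m$,

$$G_-(0)=0,\qquad G_-(n)\le-c_Rm\quad\text{for all }n\ge m.\tag{5}$$

*Profit under $f_+$.* Let $n^\star\ge2m$ attain the maximum. Then $f_-(n^\star)>h$, since otherwise $G_-(n^\star)\le-2c_Rm$. By Lemma 1(b), $n^\star\le\bar N$. If $n^\star<n_1$, the same lemma with (i) and (2) would give $G_-(n^\star+1)>G_-(n^\star)$. Hence $n_1\le n^\star\le\bar N$.

Compare $G_+(n^\star)$ and $G_-(n^\star)$ term by term. The terms of $G_-$ with argument below $2m$ vanish, and $T-n^\star$ terms have argument $n^\star$. By (iii),

$$G_+(n^\star)\ge-c_Rm+3c_Rm/\beta\ge2c_Rm/\beta .\tag{6}$$

On the other hand, (iv), the lower bound on $m$, and (i) give

$$f_+(m)\le f_-(m)+\sigma/\sqrt m\le f_-(m)+c_Rm/T\le f_-(2m)\le h .$$

Thus $G_+(n)\le0$ for $n\le m$.

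*Testing.* Draw all audit outcomes in advance, the $i$th from $\mathcal N(f_\pm(i-1),\sigma^2)$. The event $E=\{K\ge m\}$ depends only on the first $m$ outcomes and on independent randomness with the same law in both instances. By (iv), the relative entropy between the two laws of these outcomes is at most $\beta^2/2$. Pinsker's inequality gives $|\mathbb P_+(E)-\mathbb P_-(E)|\le\beta/2$.

By Lemma 1(a), (5) and (6), the two regrets are at least $c_Rm\,\mathbb P_-(E)$ and $(2c_Rm/\beta)\,\mathbb P_+(E^c)$. If $\mathbb P_+(E^c)\ge\beta/2$, the second is at least $c_Rm$. Otherwise $\mathbb P_-(E)\ge1-\beta$. □

#### A.2.2 Proof of Theorem 1

For $\varepsilon\in(0,1/2]$, take the nodes $\lambda_0=0$, $\lambda_{2j-1}=j$ and $\lambda_{2j}=j+\varepsilon$ for $1\le j\le r$. Set

$$a_i=\frac{\varepsilon}{r4^r}\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1}.$$

The sign of $a_i$ is $(-1)^i$. For $i\ge1$, one distance $|\lambda_i-\lambda_j|$ equals $\varepsilon$ and the others lie in $[1/2,r+1]$. Hence $C^{-1}\le|a_i|\le1/r$. Define

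$$g_+(z)=\sum_{i\text{ odd}}|a_i|(1-e^{-\lambda_iz}),\qquad g_-(z)=\sum_{i\ge2\text{ even}}a_i(1-e^{-\lambda_iz}).$$

Each is a positive mixture of $r$ exponentials with total weight at most one.

Up to the factor $\varepsilon/(r4^r)$, the $a_i$ are the coefficients of the divided difference of order $2r$. So they sum to zero, and the mean value theorem for divided differences gives

$$g_+(z)-g_-(z)=\sum_{i=0}^{2r}a_ie^{-\lambda_iz}=\frac{\varepsilon}{r4^r}\cdot\frac{z^{2r}e^{-\xi z}}{(2r)!}\tag{7}$$

for some $\xi=\xi(z)\in[0,r+1]$.

There is $\rho\in(0,1]$, depending only on $r$, such that $g_-'\ge\rho$ on $[0,1]$. For constants $A,a>0$ chosen below, apply Lemma 2 with

$$f_\pm(n)=\Gamma g_\pm\Big(\frac n{\rho N}\Big),\quad n_1=\lfloor\rho N\rfloor,\quad m=\lfloor aN\Lambda^{-1/(4r+3)}\rfloor,\quad \varepsilon=\frac{Am}N,\quad\beta=\frac12 .$$

We have $m/N\to0$. Since $r\ge1$, we also have $m/T^{2/3}\to\infty$. The restrictions on $m$ and $\varepsilon$ therefore hold for large $T$.

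Below $n_1$, the increments of $f_-$ are at least $\Gamma/N$. This gives (i) and (ii).

By (7), $f_+\ge f_-$ everywhere. For $n_1\le n\le\bar N$, the argument $n/(\rho N)$ lies in $[1/2,2/\rho]$. Hence

$$(T-\bar N)\big(f_+(n)-f_-(n)\big)\ge N\varepsilon/C=Am/C .$$

Choose $A$ large enough for (iii).

Finally, for $n\le m$, equation (7) gives

$$\sqrt m\,|f_+(n)-f_-(n)|\le CA\sqrt\Lambda\,(m/N)^{2r+3/2}\le CAa^{2r+3/2}.$$

Choose $a$ small enough for (iv). Lemma 2 yields regret at least $c_Rm/2$. □

#### A.2.3 A perturbation hidden from the pilot

**Lemma 3 (Hidden perturbation).** *For all $k,\tau>0$, there is a real function $g$ on $(0,\infty)$ with $\|g\|_1\le1$ and $\int g=0$ whose Laplace transform $\phi$ satisfies*

$$|\phi(z)|\le2e^{-k\pi/2}\quad(0\le z\le\tau),\qquad\phi(z)\ge\frac{z^2}{(1+z)^3}\cdot\frac{e^{-k\arcsin(\tau/z)}}{k\tau+6}\quad(z\ge\tau).$$

*Proof.* The cosine maps the strip $|\operatorname{Re}\vartheta|<\pi/2$ onto $\mathbb H$ and identifies only $\vartheta$ with $-\vartheta$. Since $\cosh$ is even,

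$$\Phi(\cos\vartheta)=\frac{\cosh(k\vartheta)}{\cosh(k\pi/2)}$$

defines a holomorphic function on $\mathbb H$, with a removable singularity at $1$. Both $|\cosh y|$ and $|\sinh y|$ are at most $\cosh(\operatorname{Re}y)$. In particular, $|\Phi|\le1$. Differentiating,

$$\Phi'(\cos\vartheta)=-\frac{k\sinh(k\vartheta)}{\cosh(k\pi/2)\,\sin\vartheta}.$$

The right side is holomorphic on the closed strip and tends to zero as $|\operatorname{Im}\vartheta|\to\infty$. On the boundary of the strip, $|\sin\vartheta|\ge1$. The maximum principle gives $|\Phi'|\le k$.

Set $\psi(z)=\Phi(\tau/z)\,z^2/(1+z)^3$. On $\mathbb H$ we have $\max\{1,|z|\}\le|1+z|$, and so

$$|\psi(z)|\le\frac1{|1+z|},\qquad|\psi'(z)|\le\frac{k\tau+5}{|1+z|}.$$

Apply Paley–Wiener to $\psi$ and to $\psi'$. By uniqueness of Laplace transforms, $\psi$ is the transform of a function $g_0$ with $\|g_0\|_2\le1$ and $\|\lambda g_0\|_2\le k\tau+5$. Cauchy–Schwarz gives

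$$\|g_0\|_1\le\|(1+\lambda)g_0\|_2\le k\tau+6 .$$

The function $g_0$ is real because $\psi$ is real on $(0,\infty)$. Also $\int g_0=\lim_{z\downarrow0}\psi(z)=0$. Take $g=g_0/(k\tau+6)$.

If $0<z\le\tau$, then $\tau/z=\cos(ib)$ for a real $b$. Thus $|\Phi(\tau/z)|=|\cos kb|/\cosh(k\pi/2)\le2e^{-k\pi/2}$.

If $z\ge\tau$, take $\vartheta=\pi/2-\arcsin(\tau/z)$ and use $\cosh(x-y)\ge e^{-y}\cosh x$ for $y\ge0$. □

#### A.2.4 Proof of Theorem 2

Put

$$\beta=\frac1\ell,\qquad s=\ell-5\ln\ell,\qquad m=\Big\lfloor\frac{\pi Ns}L\Big\rfloor,\qquad n_1=\lfloor(1-2\beta)N\rfloor .$$

Then $m/N\to0$ and $m/T^{2/3}\to\infty$. Apply Lemma 3 with $k=L/\pi$ and $\tau=m/N$, so that $k\tau\le s$. Write $g=g^+-g^-$ for the decomposition into positive and negative parts. Define

$$f_\pm(n)=\Gamma(1-\beta)(1-e^{-n/N})+\Gamma\beta\int_0^\infty(1-e^{-\lambda n/N})\,g^\mp(\lambda)\,d\lambda .$$

Both curves are positive mixtures of total weight at most $\Gamma$. Since $\int g=0$, their difference is $f_+(n)-f_-(n)=\Gamma\beta\,\phi(n/N)$. We check the conditions of Lemma 2.

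(i) For $n<n_1$, the first term of $f_-$ alone has increment at least

$$\frac{\Gamma(1-\beta)}Ne^{-(n+1)/N}\ge\frac\Gamma{eN}(1-\beta)e^{2\beta}>\frac\Gamma{eN}.$$

(ii) The same term gives $f_-(n_1)-f_-(2m)\ge\Gamma(1-1/e-o(1))>\Gamma/e$.

(iii) We have $\phi(n/N)>0$ for $n\ge m$. For $n_1\le n\le\bar N$, the ratio $z=n/N$ lies in $[1-3\beta,2]$. Therefore

$$k\arcsin(\tau/z)\le s\big(1+O(\beta+\tau^2)\big)=s+O(1).$$

Since $e^{-s}=\ell^5/L$, Lemma 3 gives

$$(T-\bar N)\big(f_+(n)-f_-(n)\big)\ge\frac{T\Gamma\beta e^{-s}}{C\ell}\ge\frac{N\ell^3}{C'L}.$$

For large $T$ this exceeds $3c_Rm/\beta=O(N\ell^2/L)$.

(iv) Since $e^{-k\pi/2}=\Lambda^{-1/2}$, for $n\le m$ we have

$$\sqrt m\,|f_+(n)-f_-(n)|\le2\beta\Gamma\sqrt{m/\Lambda}=O(\beta\sqrt\tau),$$

which is at most $\beta\sigma$ for large $T$.

Lemma 2 gives regret at least $(1-1/\ell)c_Rm\ge\pi c_RN(s-C)/L$. □

### A.3 UPPER BOUNDS

Write $\Sigma=\mathbb E_{x\sim P}[xx^\top]$. Then $\Sigma\preceq I$, and $\mathbb E|x^\top u|\le\|u\|_\Sigma$ for every $u$. We do not require $\Sigma$ to be invertible.

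#### A.3.1 Fitting the observed part of the curve

**Lemma 4 (Cumulative fit).** *Let $m\le T$ and $w\in\mathcal W_r(\Gamma)$. Suppose that $x_i\sim P$ and $y_i=x_i^\top w_{i-1}+\xi_i$, with all contexts and $\mathcal N(0,\sigma^2)$ noises independent. With probability $1-O(T^{-2})$, the output of $\mathrm{FIT}_r$ satisfies*

$$\Big\|\sum_{i=0}^{n-1}(\widehat w_i-w_i)\Big\|_\Sigma\le9m\gamma_m\qquad\text{for all }n\le m.$$

*Proof.* Write $\gamma=\gamma_m$ and $\bar M=\Sigma+\gamma^2I$. Each coordinate of $\bar M^{-1/2}x_i$ has second moment at most one and absolute value at most $1/\gamma\le\sqrt m$.

Let $X_i$ be the product of such a coordinate with either $y_i$ or a coordinate of $x_i$. Since $\|w_{i-1}\|\le2$, we have $\mathbb E|X_i|^p\le p!\,C^pm^{(p-2)/2}$ for $p\ge2$. Apply Bernstein's inequality with $u=3\ln T$ and take a union bound over coordinates and $n\le m$. With probability $1-O(T^{-2})$,

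$$\max_{n\le m}\Big\|\sum_{i\le n}(x_iy_i-\Sigma w_{i-1})\Big\|_{\bar M^{-1}}\le\frac{Cm\gamma}{\ln T},\qquad\big\|\bar M^{-1/2}(\widehat\Sigma-\Sigma)\big\|_{\rm op}\le\frac{C\gamma}{\ln T}.$$

Because $\|\bar M^{-1/2}\|_{\rm op}\le1/\gamma$, the second bound gives $M\succeq\bar M/2$ for large $T$. The two bounds then show that the true curve satisfies (4).

Let $D=\sum_{i<n}(\widehat w_i-w_i)$. Both curves satisfy (4), so $\|\widehat\Sigma D\|_{M^{-1}}\le2m\gamma$. Also $\|D\|\le4m$. Thus

$$\|D\|_M=\|\widehat\Sigma D+\gamma^2D\|_{M^{-1}}\le2m\gamma+\gamma\|D\|\le6m\gamma .$$

Finally, $\|D\|_\Sigma\le\sqrt2\,\|D\|_M$. □

#### A.3.2 Extrapolating beyond the pilot

**Lemma 5 (Extrapolation).** *Let $\phi(z)=a+\int_{(0,\infty)} e^{-\lambda z}\rho(d\lambda)$, where $a$ is real and $\rho$ is a real measure of total variation at most $2\Gamma$. Suppose that $\gamma\ge1/m$ and $|\sum_{i=0}^{n-1}\phi(i)|\le m\gamma$ for all $n\le m$. Then $|\phi|\le4\Gamma+\gamma$ on $\overline{\mathbb H}$. Moreover, for every $n\ge m$:*

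*(a) If $\gamma\le\Gamma$, then*

$$|\phi(n)|\le48e\,\Gamma(1+s)e^{-s},\qquad\text{where } s=\frac2\pi\cdot\frac m{\sqrt{n^2+m^2}}\,\ln\frac\Gamma\gamma .$$

*(b) If $\rho$ is supported on at most $2r$ points, then $|\phi(n)|\le C\gamma\,(n/m)^{2r}$.*

*Proof.* We have $|\phi-a|\le2\Gamma$ on $\overline{\mathbb H}$. The hypothesis at $n=m$ gives $|a|\le2\Gamma+\gamma$, which proves the first claim.

Let $\Psi(z)=\int_0^z\phi$. The total variation of $\phi$ on $[0,\infty)$ is at most $2\Gamma$. Comparing the integral with the sum,

$$|\Psi(y)|\le m\gamma+2\Gamma+(4\Gamma+\gamma)\le8m\gamma\qquad(0\le y\le m).\tag{8}$$

*(a)* Put $\delta=\gamma/\Gamma$ and $F(z)=\Psi(z)/(8\Gamma(z+m))$. Then $|F|\le1$ on $\overline{\mathbb H}$, and $|F|\le\delta$ on $[0,m]$.

On $\mathbb H\setminus(0,m]$, the function $\omega(z)=\frac2\pi\operatorname{Re}\arcsin(m/z)$ is harmonic and takes values in $(0,1)$. It tends to zero at every nonzero point of the imaginary axis. Apply the extended maximum principle to $\ln|F|+\omega\ln(1/\delta)$, with exceptional points $0$ and $\infty$. This gives $|F(z)|\le\delta^{\omega(z)}$.

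Write $m/z=\sin(p+iq)$ with $p=\pi\omega(z)/2$. Then $\operatorname{Re}(m/z)=\sin p\cosh q$ and $|m/z|^2=\sin^2p+\sinh^2q$. Hence

$$p\ge\sin p\ge\frac{\operatorname{Re}(m/z)}{\sqrt{1+|m/z|^2}}.$$

Let $\varepsilon=1/(2+2s)$. On the circle $|z-n|=\varepsilon n$, we have $\operatorname{Re}(1/z)\ge1/((1+\varepsilon)n)$ and $|z|\ge(1-\varepsilon)n$. It follows that

$$p\ge(1-2\varepsilon)\frac m{\sqrt{n^2+m^2}},\qquad\text{so}\qquad|F(z)|\le e^{-(1-2\varepsilon)s}\le e^{1-s}.$$

The last bound also holds where the circle meets $(0,m]$, since $\delta\le e^{-s}$. On the circle, $|z+m|\le3n$. Cauchy's estimate now gives

$$|\phi(n)|=|\Psi'(n)|\le24\,\Gamma e^{1-s}/\varepsilon=48e\,\Gamma(1+s)e^{-s}.$$

*(b)* Put $p=2r+1$ and $b=m/(2p)$. Write $\phi(z)=\sum_{j=1}^pa_jy_j^{z/b}$ with distinct $y_j\in(0,1]$, allowing zero coefficients. Let $\chi(y)=\int_0^1y^u\,du$. For $0\le i<p$, the block averages

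$$B_i=\frac{\Psi((i+1)b)-\Psi(ib)}b=\sum_ja_j\chi(y_j)\,y_j^i$$

satisfy $|B_i|\le32p\gamma$ by (8).

Let $R=n/b\ge2p$ and consider

$$q(y)=\frac{y^R}{\chi(y)}=y^{R-p}\cdot\frac{y^p\ln(1/y)}{1-y}.$$

The second factor has bounded derivatives of orders $0,\dots,p-1$ on $(0,1]$. The corresponding derivatives of $q$ are therefore at most $CR^{p-1}$ in absolute value.

Let $Q(y)=\sum_{i<p}Q_iy^i$ interpolate $q$ at $y_1,\dots,y_p$. Newton's formula and the mean value theorem for divided differences give $|Q_i|\le CR^{p-1}$, however close the nodes are. Finally,

$$\phi(n)=\sum_ja_j\chi(y_j)Q(y_j)=\sum_{i<p}Q_iB_i ,$$

which proves (b). □

To combine Lemmas 4 and 5, let $u$ be any unit vector and take

$$\phi(z)=u^\top\Sigma^{1/2}(\widehat w_z-w_z),$$

with both curves extended by (1). On the event of Lemma 4, this function satisfies the hypotheses of Lemma 5 with $\gamma=9\gamma_m$. Taking the supremum over $u$ turns each conclusion of Lemma 5 into a bound on $\|\widehat w_n-w_n\|_\Sigma$.

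#### A.3.3 Regret decomposition

**Lemma 6 (Cost of the pilot).** *Run Algorithm 1 with $m_0\ge H$. Let $\epsilon_0,\epsilon_1$ be deterministic. Suppose that, with probability $1-O(1/T)$,*

$$\|\widetilde w_n-w_n\|_\Sigma\le\epsilon_0\quad(m_0\le n<m),\qquad\|\widehat w_n-w_n\|_\Sigma\le\epsilon_1\quad(m\le n\le\bar N).$$

*Then $\mathrm{Reg}(T)\le c_Rm+C(m_0+m\epsilon_0+T\epsilon_1+T\gamma_{m_0})$.*

*Proof.* Regret per round is bounded, so events of probability $O(1/T)$ contribute $O(1)$. Lemma 4, applied to constant curves, gives $\|\widehat\theta_j-\theta_j\|_\Sigma\le C\gamma_{m_0}$ for every human outside such an event.

A greedy route loses at most twice the largest error in the estimated utilities. The current context is independent of the estimates in use. Therefore

$$\mathbb E[R_{\rm route}]\le C(m_0+m\epsilon_0+T\epsilon_1+T\gamma_{m_0}).$$

The maximum in the definition of $v$ is bounded and Lipschitz in $(w_n,\theta_1,\dots,\theta_H)$. Apply Hoeffding's inequality on a $1/T$-net of parameter tuples whose components have norm at most two. With probability $1-O(1/T)$, the empirical and population means of this maximum differ by at most $\gamma_m$ for all such tuples. Hence

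$$|\widehat v(n)-v(n)|\le\epsilon_1+C\gamma_{m_0}\qquad(m\le n\le\bar N).$$

By the choice of $\widehat n$,

$$U(\widehat n)\ge\max_{m\le n\le\bar N}U(n)-2T(\epsilon_1+C\gamma_{m_0}).$$

Lemma 1(b) shows that this maximum is at least $U^\star-c_Rm$. The equality case of Lemma 1(a) completes the proof. □

#### A.3.4 Proof of Theorem 3

*(a)* The second phase is empty, so we may take $\epsilon_0=0$. The difference of two curves in $\mathcal W_r(\Gamma)$ involves at most $2r$ rates. Lemmas 4 and 5(b) therefore give $\epsilon_1=C\gamma_m(N/m)^{2r}$.

Since $N^{3/2}\asymp T\sqrt\Lambda$, our choice of $m$ satisfies $m^{2r+3/2}\asymp TN^{2r}$. Thus $T\epsilon_1+T\gamma_m\le Cm\ln^2T$. Lemma 6 gives the claim.

*(b)* For either pilot length $m'\in\{m_0,m\}$, the relations $\Gamma^2N\asymp\Lambda$ and $\ln\ln T=\ell+O(1)$ give

$$\ln\frac\Gamma{9\gamma_{m'}}=\frac L2-O(\ell).\tag{9}$$

In particular, Lemma 5(a) applies to both fits. The function $(1+s)e^{-s}$ is decreasing for $s\ge0$, so it suffices to bound $s$ from below.

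For the first fit we extrapolate from $m_0$ to $n<m$. Then $s\ge L/(C\ell)$, so we may take $\epsilon_0=\Gamma/L$ for large $T$.

For the second fit we extrapolate from $m$ to $n\le\bar N$. By (9),

$$s\ge\frac2\pi\cdot\frac m{\sqrt{\bar N^2+m^2}}\Big(\frac L2-O(\ell)\Big)\ge(\ell+\ln\ell)\big(1-O(\ell/L)\big)=\ell+\ln\ell-o(1).$$

We may therefore take $\epsilon_1=C\Gamma/L$.

Equation (9) also gives $T\gamma_{m_0}=o(N/L)$. Lemma 6 now yields $\mathrm{Reg}(T)\le c_Rm+CN/L$, as required. □

### A.4 SMALL HEADROOM, CONCAVITY AND AUDIT PLACEMENT

#### A.4.1 Proof of Proposition 1

Corollary 1 of Anonymous (2027) gives minimax regret $\Omega((c_R\sigma^2)^{1/3}T^{2/3})$ for large $T$, on fixed machines with a constant context, Gaussian audit noise and known human utility. These machines belong to every class considered here. This proves the lower bound.

For the upper bound, run step 1 of Algorithm 1 with $m_0=m=\lceil T^{2/3}\rceil$. Then stop auditing and route greedily. Lemma 4 and the first claim of Lemma 5 bound every estimation error in $\|\cdot\|_\Sigma$ by $C(\Gamma+\gamma_m)$. As in Lemma 6,

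$$\mathbb E[R_{\rm route}]\le C(m+\Gamma T+T\gamma_m).$$

Since $0\le v(n)-v(0)\le\Gamma$, we also have $U^\star-U(m)\le\Gamma T+c_Rm$. Apply Lemma 1(a). □

#### A.4.2 Proof of Proposition 2

Let $f_-(n)=\Gamma(1-e^{-n/N})$, $m=\lfloor N/10\rfloor$, $n_1=\lfloor N\rfloor$ and $\beta=1/2$. Let $f_+$ equal $f_-$ on $[0,m]$, follow its tangent at $m$ until reaching $\Gamma$, and then remain constant. Both curves are nondecreasing and concave, and $f_+\ge f_-$.

Conditions (i) and (iv) of Lemma 2 are immediate. Condition (ii) holds because $e^{-1/5}-e^{-1}>e^{-1}$. For $n_1\le n\le\bar N$, we have $f_+(n)-f_-(n)\ge\Gamma(1/e-1/10-o(1))$. By (2),

$$(T-\bar N)\big(f_+(n)-f_-(n)\big)\ge c_RN\big(1-e/10-o(1)\big)\ge6c_Rm ,$$

which is (iii). The regret is at least $c_Rm/2=\Omega(T)$. □

#### A.4.3 Proof of Proposition 3

Take $f_-$ and $m$ from the preceding proof, and use the instance $\mathcal I(f_-,h)$ with $h=f_-(2m)$. Auditing the first $\lfloor N\rfloor$ tasks gives, by (2),

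$$U^\star-Th\ge(T-N)\Gamma\big(e^{-1/5}-e^{-1}-o(1)\big)-c_RN=c_RN\big(e^{4/5}-2-o(1)\big)\ge c_RN/5 .$$

If $K<m$, then $U(K)\le Th$, so $U^\star-U(K)\ge c_RN/5$.

If $K\ge m$, the first $m$ audited tasks were routed to the machine. Each lost at least $f_-(2m)-f_-(m)\ge\Gamma/20$, so $R_{\rm route}\ge\Gamma m/20$.

Lemma 1(a) gives regret at least $\min\{c_RN/5,\ \Gamma m/20\}=\Omega(T)$. □
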